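# An instance-optimal algorithm for regret minimization in stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of a decision maker who minimizes an unknown convex function from noisy subgradients. The benchmark is the *local minimax regret* of the function: the best regret achievable by a learner who is told that the truth is either this function or its hardest alternative. We construct one algorithm whose regret is within a factor $O(\log T)$ of this benchmark, up to an additive constant, on every Lipschitz convex function, at every horizon and in every dimension. We prove that no algorithm achieves a factor $o(\log T)$, even on an interval. The algorithm makes one projected gradient step per round and only requires the noise to have bounded variance. As a consequence, it adapts to every Łojasiewicz inequality, whatever the set of minimizers. Its regret is logarithmic under quadratic growth and bounded on polyhedral problems.

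**Keywords:** stochastic optimization, regret, local minimax complexity, adaptive algorithms

## 1. Introduction

In stochastic convex optimization, a decision maker chooses points of a convex set one after the other and receives a noisy subgradient of an unknown function at each of them. The model goes back to Robbins and Monro (1951). In many of its uses, every query is also a decision that has to be paid for. This is the case for a retailer who only sees whether the stock ran out (Huh and Rusmevichientong, 2009), and for a model that serves predictions while it is being trained. The relevant criterion is then the regret, the sum of the excess losses over $T$ rounds. Its worst-case order is $\sqrt T$ for convex functions (Nemirovski and Yudin, 1983) and $\log T$ for strongly convex ones (Hazan and Kale, 2014). These two rates say little about any particular function.

Zhu et al. (2016), following Cai and Low (2015), proposed a benchmark attached to a single function $f$. It is the minimax risk of the problem made of $f$ and its least favorable alternative. They gave an algorithm that attains this benchmark up to logarithmic factors without knowing $f$. That algorithm is one-dimensional, and it is judged only on its final output. We address the question that remains when both restrictions are lifted: *can one algorithm have nearly the local minimax regret on every convex function, in any dimension, and what is the best possible factor?*

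Earlier work covers special cases. Multi-stage methods adapt to an unknown growth exponent (Ramdas and Singh, 2013; Juditsky and Nesterov, 2014; Liu et al., 2018). Their guarantees concern the final error, and their long first stages are costly in regret. In dimension one, adaptive regret bounds follow from bisection with sequential sign tests (Vakili and Zhao, 2019; Fontaine et al., 2020). Fontaine et al. treat all Łojasiewicz exponents. They also extend the method to separable functions on the simplex, at the price of a power of $\log T$ that grows with the dimension.

For non-separable functions, Garber (2019) obtains logarithmic regret without strong convexity, using step sizes tuned to the growth constant. Universal online algorithms need no such tuning (van Erven and Koolen, 2016; Koolen et al., 2016; Cutkosky and Orabona, 2018; Wang et al., 2019). Their fast rates rest on a Bernstein condition or on growth away from a single point. Gaillard and Wintenberger (2018) allow several minimizers, under a weak exp-concavity condition that ties the noise to the curvature. A simple example shows what is missing. Take $f(x)=x_1^2+|x_2|/T$ on a square, with isotropic noise. These conditions then hold only with constants that give nothing better than $\sqrt T$, whereas our algorithm has regret $O(\log T)$.

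**Overview of the algorithm and plan of the paper.** The algorithm runs stochastic gradient descent in stages, each with a length and a radius. If the iterates leave the ball of that radius, the stage stops at once, and the next one is wider and shorter. Otherwise the next stage is narrower and longer. Section 2 defines the benchmark and relates it to an explicit quantity. Section 3 treats Lipschitz functions in Euclidean space and gives the matching lower bound. Section 4 covers smooth functions with small noise, as well as other norms. Complete proofs are in the appendices.

Our main contribution is to show that the optimal factor is $\Theta(\log T)$, with no dependence on the dimension, when the noise level and the Lipschitz constant are of the same order.

Several ingredients are borrowed. Charging each of $O(\log T)$ sequential tests the ratio between a gap and a squared slope is the accounting used by Fontaine et al. (2020). The distance travelled by the iterates has been used to tune step sizes by Pesme et al. (2020), Carmon and Hinder (2022) and Ivgi et al. (2023). Reversible decisions that tolerate a constant error probability appear in Feige et al. (1994). Potentials that combine a gap and a radius are standard for stochastic trust-region methods (Blanchet et al., 2019).

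## 2. Model and Assumptions

### 2.1 Problem setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $\mathcal X$ be a compact convex set with at least two points and diameter at most $D$. Let $\mathcal F$ be the set of convex $G$-Lipschitz functions on $\mathcal X$. For $f\in\mathcal F$ we write $\Delta_f(x)=f(x)-\min_{\mathcal X}f$, and we drop the index when it is clear.

At round $t$ the decision maker plays $x_t\in\mathcal X$ and receives a fresh draw from an oracle at $x_t$.

**Assumption 1** *At a point $x$ the oracle returns $f'(x)+\xi$. Here $f'(x)$ is a subgradient of $f$ with $\|f'(x)\|_*\le G$. The law of $\xi$ may depend on $x$, and it satisfies $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|_*^2\le\sigma^2$.*

We call such an oracle *admissible*. The positive numbers $D$, $G$ and $\sigma$ are known. The regret of an algorithm $\mathcal A$ on a function $f$ with oracle $O$ is
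$$R_T(\mathcal A;f,O)=\mathbb E\sum_{t=1}^T\Delta_f(x_t),$$
or $R_T$ for short. Throughout, $T\ge2$, and $C$ is a universal constant that may change from line to line.

**Definition 1** *The local minimax regret of $f\in\mathcal F$ is*
$$\mathcal R_T(f)=\sup_{\tilde f\in\mathcal F}\ \sup_{O,\tilde O}\ \inf_{\mathcal A}\ \max\big\{R_T(\mathcal A;f,O),\,R_T(\mathcal A;\tilde f,\tilde O)\big\},$$
*where $O$ and $\tilde O$ are admissible oracles for $f$ and $\tilde f$.*

This is the two-point benchmark of Zhu et al. (2016), written for the regret and for noise of bounded variance. The algorithm in the infimum knows both functions, both oracles and the horizon. Ours will know none of them.

### 2.2 The complexity of a function

**Definition 2** *The slope of $f$ at $x$ and the modulus of $f$ are*
$$s(x)=\sup_{y\in\mathcal X\setminus\{x\}}\frac{(f(x)-f(y))_+}{\|x-y\|},\qquad \omega(\varepsilon)=\sup\{\Delta(x):s(x)\le\varepsilon\}.$$
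*The complexity of $f$ at horizon $T$ is*
$$H_T(f)=\sup_{x\in\mathcal X}\ \Delta(x)\,\min\Big\{T,\frac{\sigma^2}{s(x)^2}\Big\}.$$

We have $s\le G$, and $s$ vanishes exactly at the minimizers. At an interior point where $f$ is differentiable, $s(x)=\|\nabla f(x)\|_*$. Detecting a slope $s(x)$ takes about $\sigma^2/s(x)^2$ samples, and each sample at $x$ costs $\Delta(x)$. So $H_T(f)$ is the cost of the most expensive such test. It determines the benchmark up to a logarithm.

**Theorem 3** *For every $f\in\mathcal F$,*
$$\frac1{64}H_T(f)\ \le\ \mathcal R_T(f)\ \le\ C\Big(1+\frac{G^2}{\sigma^2}\Big)H_T(f)\log T+GD.$$

The proof is in Appendix A. The usual regularity conditions translate into bounds on $H_T$.

- **Łojasiewicz inequality.** If $\Delta\le c\,s^\beta$ on $\mathcal X$ with $\beta\in[1,2]$, then $H_T\le c\,\sigma^\beta T^{1-\beta/2}$. Every $f\in\mathcal F$ satisfies this with $\beta=1$ and $c=D$.
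- **Growth away from the set $\mathcal X^\star$ of minimizers.** Outside $\mathcal X^\star$ we have $s(x)\ge\Delta(x)/\mathrm{dist}(x,\mathcal X^\star)$. Hence $\Delta\ge\mu\,\mathrm{dist}(\cdot,\mathcal X^\star)^p$ with $p>1$ implies the Łojasiewicz inequality with $\beta=p/(p-1)$ and $c=\mu^{-1/(p-1)}$; see also Bolte et al. (2017). Quadratic growth gives $H_T\le\sigma^2/\mu$.

The quantity $H_T$ is finer than these conditions. For the example of the introduction, on $[-1,1]^2$, we have $s(x)\ge|x_1|$ and therefore $H_T\le\sigma^2+1$.

## 3. Lipschitz Functions in Euclidean Space

In this section the norm is Euclidean, $\Pi$ is the projection on $\mathcal X$, and $\Gamma=\sigma+2G$. In the whole paper $Q=400$ and $K=10^4$. We have not optimized constants.

### 3.1 Description of the algorithm

The state of the algorithm consists of an anchor $a$, a length $n$ and a radius $r$.

> **Algorithm 1** Gradient descent with an escape test
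>
> **Require:** $D$ and $\Gamma$.
>
> Choose any $a\in\mathcal X$, and set $n=1$ and $r=D$. Then repeat the following stage.
>
> 1. Set $\eta=r/(Q\Gamma\sqrt n)$ and $y_0=a$.
> 2. For $i=0,\dots,n-1$: play $y_i$, observe $g_i$, and set $y_{i+1}=\Pi(y_i-\eta g_i)$. If $\|y_{i+1}-a\|>r$, stop the loop: the stage *escapes*.
> 3. If the stage escaped, set $(a,n,r)\leftarrow(a,\ n/4,\ 8r)$.
> 4. Otherwise the stage is *complete*. Set $(a,n,r)\leftarrow\big(\frac1n\sum_{i=1}^ny_i,\ 4n,\ r/4\big)$.

Noise alone moves the iterates by about $\eta\Gamma\sqrt n=r/Q$. An escape is therefore evidence of a slope larger than $\Gamma/\sqrt n$, and it justifies a larger radius. A complete stage is evidence that little can be gained at the current precision, and it justifies a longer stage.

Either conclusion is wrong with constant probability. Since $n$ and $r$ can both move up and down, later stages undo these errors. This is why the threshold needs no logarithmic factor and the algorithm needs no horizon.

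The two updates do not cancel: an escape and a complete stage together leave $n$ unchanged and double $r$. As the radius is bounded, the lengths must grow. Number the stages $0,1,2,\dots$, and let $n_k$ and $r_k$ be the parameters of stage $k$.

**Lemma 4** *On every run and for every $k$, $n_k$ is a positive integer multiple of $n_0$, $r_k<8D$, and $n_k\ge4^{(k-4)/5}n_0$. The stages $k\ge1$ that begin during the first $T$ rounds satisfy $\sum_kn_k\le6T$.*

In particular there are only $O(\log T)$ stages.

### 3.2 Regret on an arbitrary function

**Theorem 5** *For every $f\in\mathcal F$, every admissible oracle and every $T\ge 2$, Algorithm 1 satisfies*
$$R_T\le C\,\frac{\Gamma^2}{\sigma^2}\,H_T(f)\log T+C\,\Gamma D.$$
*In particular, if $\sigma\ge G$,*
$$R_T\le C\log T\cdot\mathcal R_T(f)+C\sigma D.$$

The second inequality follows from the first and Theorem 3. The first is a special case of Theorem 8 below, which is proved in Appendix B.

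Some dependence on $G/\sigma$ is needed in the first bound. Indeed $H_T(f)\le\sigma D\sqrt T$ vanishes with $\sigma$, while non-smooth problems in high dimension have regret of order $GD\sqrt T$ even without noise (Nemirovski and Yudin, 1983). Section 4 removes this dependence for smooth functions.

### 3.3 Lower bound

The logarithm in Theorem 5 cannot be improved.

**Theorem 6** *Let $\mathcal X=[0,1]$ and $G=\sigma=1$. There is a family $\mathcal F_0\subset\mathcal F$ with the following two properties.*

1. *Every $f\in\mathcal F_0$ satisfies $\mathcal R_T(f)\le51$ for all $T$.*
2. *For every algorithm and every $T$, some $f\in\mathcal F_0$, observed with standard Gaussian noise, gives $R_T\ge\lfloor\log_{256}T\rfloor/35$.*

The $\Omega(\log T)$ bound for strongly convex functions (Hazan and Kale, 2014) does not imply this result, because we also need the benchmark to stay bounded against every convex alternative.

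Our functions hide one bit of their minimizer at each of $\Theta(\log T)$ scales, and each bit costs a constant to learn. The ratios between consecutive scales follow the pattern of the marks on a ruler. A large ratio creates points with a steep slope and a very small gap. A learner who has only two candidates can use these points to confirm its guess almost for free. The proof is in Appendix C.

### 3.4 The specific case of Łojasiewicz and polyhedral functions

**Corollary 7** *Assume that $\Delta\le c\,s^\beta$ on $\mathcal X$ for some $c>0$ and $\beta\ge1$, both unknown to the algorithm. Then Algorithm 1 satisfies*

- *for $\beta\le2$:* $\ R_T\le C\,c\,\Gamma^\beta\,T^{1-\beta/2}(\log T)^{\beta/2}+C\,\Gamma D$;
- *for $\beta>2$:* $\ R_T\le C_\beta\,c\,\Gamma^\beta+C\,\Gamma D$, *where $C_\beta$ depends only on $\beta$.*

In dimension one, the corresponding cumulative bounds of Fontaine et al. (2020) are $T^{1-\beta/2}(\log T)^{\beta}$ and $\log T$. Corollary 7 improves both and holds in every dimension, without separability.

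Under quadratic growth with constant $\mu$, the regret is $O(\Gamma^2\mu^{-1}\log T+\Gamma D)$. The leading term is the optimal one for strongly convex functions with a known parameter. Here the parameter is unknown and the set of minimizers is arbitrary.

Finally, suppose that $\mathcal X$ is a polytope and that $f$ is a maximum of finitely many affine functions. This covers the hinge, absolute and quantile losses under a finitely supported distribution. By convexity, $s(x)$ depends only on which pieces and constraints are active at $x$, so it takes finitely many values. It is therefore bounded away from zero outside $\mathcal X^\star$, and Corollary 7 applies with $\beta=3$. The regret is bounded uniformly in $T$.

## 4. Smooth Functions and Other Norms

We now state the general result.

**Assumption 2** *The function $\psi=\frac12\|\cdot\|^2$ is differentiable and $\alpha$-strongly convex for $\|\cdot\|$, with $\alpha\in(0,1]$. There are known constants $L,M\ge0$ such that, for all $x,y\in\mathcal X$,*
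$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\frac L2\|y-x\|^2+M\|y-x\|.$$

The second condition is that of Lan (2012). It always holds with $L=0$ and $M=2G$. It holds with $M=0$ when $f'$ is an $L$-Lipschitz gradient. From now on,
$$\Gamma=\frac{\sigma+M}{\sqrt\alpha},\qquad E_0=GD+\Gamma D+\frac{LD^2}{\alpha}.$$

**Theorem 8** *Under Assumptions 1 and 2, the algorithm of Section 4.1 satisfies, for all $T\ge2$,*
$$R_T\le C\,\frac{\Gamma^2}{\sigma^2}\,H_T(f)\log T+C\,E_0.$$

For smooth functions in Euclidean space we have $\Gamma=\sigma$. The regret is then at most $C\log T\cdot\mathcal R_T(f)+CE_0$, however small the noise is.

The theorem also covers the $\ell_1$ geometry of the simplex. For $d\ge3$, run the algorithm in the $\ell_p$ norm with $p=1+1/\ln d$. This norm is within a factor $e$ of the $\ell_1$ norm, and it has $\alpha=p-1$ (Ball et al., 1994). When $\sigma\ge G$, the factor in front of the $\ell_1$ benchmark is $O(\log d\,\log T)$.

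### 4.1 The generic algorithm

We make two changes to Algorithm 1. First, the initial length is
$$n_0=\max\big\{1,\big\lceil (LD/(\alpha\Gamma))^2\big\rceil\big\}.$$
Second, the gradient step becomes a mirror step centered at the anchor:
$$y_{i+1}=\operatorname*{argmin}_{y\in\mathcal X}\ \eta\langle g_i,y\rangle+V(y,y_i),$$
where
$$V(z,y)=\psi(z-a)-\psi(y-a)-\langle\nabla\psi(y-a),z-y\rangle.$$
With the Euclidean norm, $L=0$ and $M=2G$, this is exactly Algorithm 1. Lemma 4 holds unchanged.

### 4.2 Main ideas of the proof of Theorem 8

A stage has two sources of regret: the gap of its anchor, and the fluctuations of its iterates. We measure them by
$$A=n\,\Delta(a),\qquad B=\eta\,n\,\Gamma^2=\frac{\Gamma r\sqrt n}{Q},$$
and we use the potential $\Phi=A+16(Q+1)B$.

An escape divides $A$ by four. It also multiplies $B$ by four, but it is unlikely unless $A$ is much larger than $B$. A complete stage halves $B$. Moreover, since its iterates have moved little, they compete with a distant point $z$ at a cost that is *linear* in $\|z-a\|$. The usual analysis of gradient descent gives a quadratic cost. We take for $z$ a minimizer of $\Delta+\varepsilon\|\cdot-a\|$, whose slope is at most $\varepsilon$. This is the only place where the modulus enters.

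**Proposition 9** *Consider a stage with length $n$ and potential $\Phi$, and let $\Phi'$ be the potential of the next stage. Given the past, the expected regret of the stage is at most $2\Phi$, and*
$$\mathbb E\,\Phi'\le\frac45\,\Phi+4\,n\,\omega\Big(\frac{K\Gamma}{\sqrt n}\Big).$$

Summing over the stages and using Lemma 4 gives the following bound. Theorem 8 and Corollary 7 both follow from it.

**Proposition 10** *We have*
$$R_T\le C\,E_0+40\,\max\ \sum_{k=1}^m n_k\,\omega\Big(\frac{K\Gamma}{\sqrt{n_k}}\Big),$$
*where the maximum is over all finite sequences of positive integers with $n_k\ge4^{(k-4)/5}$ and $\sum_kn_k\le6T$.*

## 5. Conclusion

One gradient method, with a test on the distance travelled, has nearly the local minimax regret on every convex function. When $\sigma$ and $G$ are of the same order, the price of not knowing the function is a factor $\Theta(\log T)$, and the dimension plays no role.

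Our bounds hold in expectation and use a known bound on the noise variance. Theorem 6 shows that the logarithm is needed on some functions, and Corollary 7 shows that it disappears on others. We do not know whether the factor $(\log T)^{\beta/2}$ can also be removed for $\beta<2$ while keeping Theorem 5.

## Appendix A. Proof of Theorem 3

We use two standard facts on testing, Lemmas 12 and 13 of Appendix D.

### A.1 The lower bound

Fix $x$ with $\Delta_f(x)>0$, and let $s=s(x)\in(0,G]$. Put $\lambda=2s/(G+s)\in(0,1]$ and
$$\tilde f(y)=(1-\lambda)f(y)+\lambda G\|y-x\|.$$
Then $\tilde f\in\mathcal F$. By the definition of the slope, for all $y\in\mathcal X$,
$$\tilde f(y)-\tilde f(x)\ge\big(\lambda G-(1-\lambda)s\big)\|y-x\|=s\|y-x\|\ge f(x)-f(y).$$
Hence $x$ minimizes $\tilde f$, and $\Delta_f+\Delta_{\tilde f}\ge\Delta_f(x)$ on $\mathcal X$.

Choose measurable subgradients $f'$ of $f$ and $u$ of $\|\cdot-x\|$, with dual norms at most $G$ and $1$. Let $\tilde f'=(1-\lambda)f'+\lambda Gu$. Then $\|\tilde f'\|_*\le G$ and
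$$\|\tilde f'-f'\|_*\le2\lambda G\le4s.$$

At a point $y$, let both oracles add the noise $\sigma Z\,e(y)$. Here $Z$ is standard Gaussian, and $e(y)$ has unit dual norm and is parallel to $\tilde f'(y)-f'(y)$ (it is arbitrary if this difference is zero). Both oracles are admissible. The Kullback–Leibler divergence between their outputs is at most $8s^2/\sigma^2$.

Lemma 12 applies to every round $t\le T$ with $t-1\le\sigma^2/(16s^2)$. There are at least $\min\{T,\sigma^2/(16s^2)\}$ such rounds. So the two regrets of any algorithm add up to at least
$$\frac{\Delta_f(x)}{32}\min\Big\{T,\frac{\sigma^2}{s^2}\Big\}.$$
The larger one is at least half of this. Taking the supremum over $x$ proves the claim. ∎

### A.2 The upper bound

Fix $\tilde f$ and two admissible oracles. Let $x$ minimize $\max\{\Delta_f,\Delta_{\tilde f}\}$, and let $w$ be the minimum value. If $w=0$, playing $x$ gives zero regret on both functions.

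Assume $w>0$. Then $\Delta_f(x)=w$. Otherwise $x$ would be a local, hence global, minimizer of $\tilde f$, and $w$ would be zero. So the slope $s$ of $f$ at $x$ is positive.

Choose $y$ with $f(x)-f(y)>\frac s2\|x-y\|$. By convexity, this inequality persists when $y$ moves toward $x$. We may therefore assume that both gaps are at most $2w$ on the segment $[x,y]$.

Suppose that $\|f'-\tilde f'\|_*\le s/2$ on the whole segment. Then $f-\tilde f$ is $s/2$-Lipschitz there, so both functions are strictly smaller at $y$ than at $x$. This contradicts the choice of $x$. Hence some $x'\in[x,y]$ has $\|f'(x')-\tilde f'(x')\|_*>s/2$.

Pair the oracle output at $x'$ with a suitable unit vector. This gives a real observation with variance at most $\sigma^2$, whose two possible means differ by some $\gamma\in(s/2,2G]$. By Lemma 13, the squared Hellinger distance between its two laws satisfies
$$h^2\ge \frac{s^2}{32(\sigma^2+G^2)}.$$

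Play $x'$ for $n=\lceil32(\sigma^2+G^2)s^{-2}\ln T\rceil$ rounds. Then play a minimizer of the function with the larger likelihood. Each error probability is at most $(1-h^2)^n\le1/T$. Both regrets are therefore at most $2w\min\{T,n\}+GD$. Since $w=\Delta_f(x)$ and $s\le G$, this gives the stated bound. ∎

## Appendix B. Analysis of the Algorithm

We analyze the generic algorithm, run forever. Gaps are nonnegative, so $R_T$ is at most the expected total regret of the stages that begin during the first $T$ rounds.

### B.1 Proof of Lemma 4

After $p$ complete stages and $q$ escapes, with $k=p+q$, we have
$$n_k=4^{p-q}n_0,\qquad r_k=8^q4^{-p}D.$$
An escape requires $r_k<D$, which implies $q<p$. By induction, $q\le p$ and $r_k<8D$ at all times. The first fact shows that $n_k$ is a multiple of $n_0$. The second gives $3q\le2p+2$, and so
$$5(p-q)=k+4p-6q\ge k-4.$$

Stage 0 is complete because $r_0=D$. Assign each stage $k\ge1$ to the last complete stage before it. A complete stage of length $n$ receives stages of lengths $4n,n,n/4,\dots$, whose sum is at most $16n/3$. If one of them begins by round $T$, then that complete stage has used $n$ of the first $T$ rounds. Hence $\sum_kn_k\le16T/3\le 6T$. ∎

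By Lemma 4 and the choice of $n_0$, every stage satisfies
$$\eta L\le\frac{8DL}{Q\Gamma\sqrt{n_0}}\le\frac\alpha2.\tag{1}$$

### B.2 An inequality for one stage

Fix a stage with state $(a,n,r)$. In this subsection and the next, expectations are conditional on the past at the start of the stage.

Let $\tau\le n$ be the number of rounds that the stage uses. It plays $y_0,\dots,y_{\tau-1}$, and all these points are within distance $r$ of $a$. Write $\xi_i=g_i-f'(y_i)$ and $u=y_\tau-a$, and define
$$S=\sum_{i=1}^\tau\Delta(y_i),\qquad U=\frac\eta\alpha\sum_{i<\tau}(\|\xi_i\|_*+M)^2,\qquad N(z)=\sum_{i<\tau}\langle\xi_i,z-y_i\rangle.$$
The stage escapes if and only if $\|u\|>r$. We will use the identities
$$\frac r\eta=Q\Gamma\sqrt n,\qquad \Gamma\sqrt n\,r=QB,\qquad\frac{r^2}\eta=Q^2B.\tag{2}$$

**Lemma 11** *For every $z\in\mathcal X$ fixed at the start of the stage,*
$$S+\frac{\|u\|^2}{2\eta}\le n\Delta(z)+\frac{\|u\|\,\|z-a\|}{\eta}+U+N(z).\tag{3}$$
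*Moreover $\mathbb E\,U\le B$, $\ \mathbb E\,N(z)=0$, and $\mathbb E|N(z)|\le QB+\Gamma\sqrt n\,\|z-a\|$.*

**Proof** Let $\delta_i=\|y_{i+1}-y_i\|$. The optimality condition of the mirror step and the strong convexity of $\psi$ give
$$\eta\langle g_i,y_{i+1}-z\rangle\le V(z,y_i)-V(z,y_{i+1})-\frac\alpha2\delta_i^2.$$
By Assumption 2 and convexity,
$$f(y_{i+1})-f(z)\le\langle f'(y_i),y_{i+1}-z\rangle+\frac L2\delta_i^2+M\delta_i.$$
Substituting $f'(y_i)=g_i-\xi_i$ and using (1), we get
$$f(y_{i+1})-f(z)\le\frac{V(z,y_i)-V(z,y_{i+1})}\eta+\langle\xi_i,z-y_i\rangle+(\|\xi_i\|_*+M)\delta_i-\frac{\alpha}{4\eta}\delta_i^2.$$
The last two terms add up to at most $\eta(\|\xi_i\|_*+M)^2/\alpha$.

Now sum over $i<\tau$. Since $\psi$ is half a squared norm, we have $\nabla\psi(0)=0$, $\langle\nabla\psi(u),u\rangle=\|u\|^2$ and $\|\nabla\psi(u)\|_*=\|u\|$. Therefore
$$V(z,y_0)-V(z,y_\tau)=\langle\nabla\psi(u),z-a\rangle-\tfrac12\|u\|^2\le\|u\|\,\|z-a\|-\tfrac12\|u\|^2.$$
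Together with $\tau\Delta(z)\le n\Delta(z)$, this proves (3).

The event $\{i<\tau\}$ is determined before $\xi_i$ is drawn. Hence $\mathbb E\,U\le\eta n(\sigma+M)^2/\alpha=B$. For the same reason, $N(z)$ is a sum of $n$ martingale differences, each with second moment at most $\sigma^2(r+\|z-a\|)^2$. So $\mathbb E\,N(z)=0$ and
$$\mathbb E|N(z)|\le\sigma\sqrt n\,(r+\|z-a\|).$$
We conclude with $\sigma\le\Gamma$ and (2). ∎

### B.3 Proof of Proposition 9

**Comparison with the anchor.** Take $z=a$ in (3) and take expectations. By (2),
$$\mathbb E\,S+\frac{Q^2B}2\,\mathbb P(\text{escape})\le A+B.\tag{4}$$
The regret of the stage is at most $\Delta(a)+S$. Its expectation is thus at most $2A+B\le2\Phi$.

The next value $B'$ equals $4B$ after an escape and $B/2$ otherwise. By (4),
$$\mathbb E\,B'\le\frac B2+\frac{8(A+B)}{Q^2}.\tag{5}$$

**Comparison with a point of small slope.** Let $\varepsilon=K\Gamma/\sqrt n$ and $W=n\,\omega(\varepsilon)$. Let $z$ minimize $\Delta+\varepsilon\|\cdot-a\|$ over $\mathcal X$. By the triangle inequality, $f(z)-f(y)\le\varepsilon\|z-y\|$ for every $y\in\mathcal X$. So $s(z)\le\varepsilon$, and $n\Delta(z)\le W$. Comparing $z$ with $a$ gives $\varepsilon\|z-a\|\le\Delta(a)$, that is,
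$$\Gamma\sqrt n\,\|z-a\|\le A/K.$$

If the stage is complete, then $\|u\|\le r$. So (3) and (2) give, on every run,
$$S\,\mathbf 1\{\text{complete}\}\le W+\frac{QA}K+U+|N(z)|.$$
By Lemma 11,
$$\mathbb E\big[S\,\mathbf 1\{\text{complete}\}\big]\le W+(Q+1)\Big(\frac AK+B\Big).$$

The next value $A'$ equals $A/4$ after an escape. After a complete stage, $A'\le4S$ by Jensen's inequality. Hence
$$\mathbb E\,A'\le\frac A4+4W+4(Q+1)\Big(\frac AK+B\Big).\tag{6}$$

**Combining the two.** By (5) and (6),
$$\mathbb E\,\Phi'\le\Big(\frac14+\frac{4(Q+1)}K+\frac{128(Q+1)}{Q^2}\Big)A+\Big(\frac34+\frac8{Q^2}\Big)\,16(Q+1)B+4W.$$
For $Q=400$ and $K=10^4$, the two large parentheses equal $0.7312$ and $0.75005$. Both are below $4/5$. ∎

### B.4 Proof of Proposition 10

We treat stage 0 separately. Its radius is $D$, and $\Gamma\sqrt{n_0}\le\Gamma+LD/\alpha$, so $B_0\le E_0$. Apply (3) with $z$ a minimizer of $f$, and use $\|u\|D-\frac12\|u\|^2\le\frac12D^2$. This gives
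$$\mathbb E\,S\le(Q^2/2+1)B_0.$$
The regret of stage 0 is at most $GD+S$. Since the stage is complete, $A_1\le4S$ and $B_1=B_0/2$. Thus the expected regret of stage 0 and $\mathbb E\,\Phi_1$ are both at most $CE_0$.

For $k\ge1$, let $\mathcal E_k$ be the event that stage $k$ begins during the first $T$ rounds. It is determined at the start of stage $k$, and $\mathcal E_{k+1}\subset\mathcal E_k$. Put
$$\phi_k=\mathbb E[\Phi_k\mathbf 1_{\mathcal E_k}],\qquad w_k=\mathbb E\big[n_k\,\omega(K\Gamma/\sqrt{n_k})\,\mathbf 1_{\mathcal E_k}\big].$$
These numbers are finite, and they vanish for $k\ge T$. Proposition 9 gives $\phi_{k+1}\le\frac45\phi_k+4w_k$. Summing over $k$,
$$\sum_{k\ge1}\phi_k\le5\,\mathbb E\,\Phi_1+20\sum_{k\ge1}w_k.$$
By Proposition 9 again,
$$R_T\le CE_0+2\sum_{k\ge1}\phi_k\le CE_0+40\sum_{k\ge1}w_k.$$
By Lemma 4, on every run the lengths of these stages form one of the sequences in the statement. So $\sum_kw_k$ is at most the maximum. ∎

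### B.5 Proofs of Theorems 5 and 8 and of Corollary 7

A sequence in Proposition 10 has $m\le4+5\log_4(6T)\le C\log T$ terms.

If $s(x)\le K\Gamma/\sqrt{n_k}$, then $n_k\le\min\{6T,K^2\Gamma^2/s(x)^2\}$. Since $\Gamma\ge\sigma$, it follows that
$$n_k\,\omega\Big(\frac{K\Gamma}{\sqrt{n_k}}\Big)\le\frac{K^2\Gamma^2}{\sigma^2}H_T(f).$$
Summing over $k$ proves Theorem 8. Theorem 5 is the case $\alpha=1$, $L=0$, $M=2G$.

For Corollary 7, we have $\omega(\varepsilon)\le c\,\varepsilon^\beta$. The sum in Proposition 10 is therefore at most
$$c\,(K\Gamma)^\beta\sum_{k=1}^m n_k^{1-\beta/2}.$$
If $\beta\le2$, concavity bounds the last sum by $m^{\beta/2}(6T)^{1-\beta/2}$. If $\beta>2$, it is at most the convergent series $\sum_{k\ge1}4^{(1-\beta/2)(k-4)/5}$. ∎

## Appendix C. Proof of Theorem 6

### C.1 The family of functions

Let $\nu(k)$ be the exponent of the largest power of 2 that divides $k$. Define
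$$\ell_1=1,\qquad\ell_{k+1}=4^{-1-\nu(k)}\ell_k.$$
Since $\sum_{i<k}\nu(i)\le k-1$, we have $\ell_k\ge16^{-(k-1)}$.

Given a sequence of bits $(b_k)_{k\ge1}$, let $I_1=[0,1]$. Let $I_{k+1}$ be the closed subinterval of length $\ell_{k+1}$ at the left end of $I_k$ if $b_k=0$, and at the right end if $b_k=1$. Let $\theta$ be the common point of these intervals. Set $f'(\theta)=0$ and
$$f'(x)=\operatorname{sign}(x-\theta)\,\ell_k\quad\text{for }x\in I_k\setminus I_{k+1},\qquad f(x)=\int_\theta^xf'(v)\,dv.$$

The function $f'$ is nondecreasing and bounded by 1 in absolute value. So $f\in\mathcal F$, $f'$ is a choice of subgradients, and $\theta$ is the minimizer. Also
$$\Delta_f\le\ell_k^2\quad\text{on }I_k.\tag{7}$$
The family $\mathcal F_0$ consists of all these functions.

### C.2 Every algorithm has logarithmic regret on the family

Draw the bits independently and uniformly, and let the oracle add standard Gaussian noise to $f'$.

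Fix $k$. Consider two functions $f$ and $\tilde f$ whose bits differ only at position $k$, with $b_k=0$ for $f$. Their subgradients agree outside $I_k$ and differ by at most $2\ell_k$ on $I_k$. So the divergence between the oracle outputs is at most $2\ell_k^2$.

The interval $J$ between the two possible positions of $I_{k+1}$ has length at least $\ell_k/2$. On $J$ we have $f'=\ell_k$ and $\tilde f'=-\ell_k$. Hence, for every $x$,
$$\Delta_f(x)+\Delta_{\tilde f}(x)\ge\ell_k\,|J\cap[0,x]|+\ell_k\,|J\cap[x,1]|\ge\ell_k^2/2.$$

Let $t_k=1/(4\ell_k^2)$. Apply Lemma 12 and average over all the bits. We obtain
$$\mathbb E\,\Delta_f(x_t)\ge\ell_k^2/8\qquad\text{for all }t\le t_k.$$

For $k\ge2$, $t_k$ is an integer and $t_{k-1}\le t_k/16$. So the rounds in $(t_{k-1},t_k]$ contribute at least
$$\frac{15}{16}\,t_k\,\frac{\ell_k^2}{8}=\frac{15}{512}\ge\frac1{35}$$
to the average regret. Since $t_k\le256^{k-1}$, at least $\lfloor\log_{256}T\rfloor$ indices $k\ge2$ have $t_k\le T$. Some sequence of bits does at least as badly as the average. This proves the second property. ∎

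### C.3 The local minimax regret is bounded on the family

Fix $f\in\mathcal F_0$, any $\tilde f\in\mathcal F$, and any two admissible oracles. In this subsection $f'$ and $\tilde f'$ denote their means. If $\theta$ minimizes $\tilde f$, playing $\theta$ gives zero regret. Otherwise, by symmetry, we may assume that the smallest minimizer $\tilde\theta$ of $\tilde f$ is larger than $\theta$.

**The points to be played.** Choose $y\in(\theta,\tilde\theta)$ such that $\Delta_{\tilde f}(y)\le1/T$ and $y$ is not an endpoint of any $I_k$. Define $k_0$ by $y\in I_{k_0}\setminus I_{k_0+1}$, so that $f'(y)=\ell_{k_0}$.

For each $k\ge k_0$, use (7) and continuity to choose $v_k\in(\max I_{k+1},\,y]$ with
$$\Delta_f(v_k)\le2\ell_{k+1}^2.$$
Every subgradient of $f$ at $v_k$ is at least $\ell_k$.

On $(\theta,y]$ we have $f'>0>\tilde f'$. The difference of the means is thus $\gamma(x)=f'(x)+|\tilde f'(x)|\le2$. Let $h(x)^2$ be the squared Hellinger distance between the two oracle outputs at $x$. Lemma 13 gives
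$$\gamma(x)^2\le16\,h(x)^2.\tag{8}$$

Define $\nu_j=\nu(k_j)$ and $k_{j+1}=k_j+2^{\nu_j}$ for $j\ge0$. The sequence $(\nu_j)$ is strictly increasing. For $0<i<2^{\nu_j}$ we have $\nu(k_j+i)=\nu(i)$, and so
$$\sum_{k=k_j}^{k_{j+1}-1}\big(1+\nu(k)\big)=2^{\nu_j}+\sum_{i=1}^{2^{\nu_j}}\nu(i)=2^{\nu_j+1}-1.$$
Consider the thresholds $u_j=2\ln(\ell_{k_0}/\ell_{k_j})$. They increase from $u_0=0$ to infinity, and
$$u_{j+1}\le2\ln4\cdot2^{\nu_j+2}\le12\cdot2^{\nu_j}.\tag{9}$$

**The algorithm.** Let $\Lambda_t\in[-\infty,\infty]$ be the log-likelihood ratio of $f$ against $\tilde f$ after $t$ rounds, with $\Lambda_0=0$. At round $t$, play

- $y$, if $\Lambda_{t-1}\le0$;
- $v_{k_j}$, if $u_j<\Lambda_{t-1}\le u_{j+1}$;
- $\theta$, if $\Lambda_{t-1}=\infty$.

Write $h_t=h(x_t)$.

**Regret under $\tilde f$.** Almost surely $\Lambda_t<\infty$ for all $t$. A round at $y$ costs at most $1/T$. Now let $x=v_{k_j}$ be played at round $t$. Both $x$ and $y$ belong to $I_{k_0}$, and $\gamma(x)\ge\max\{|\tilde f'(x)|,\ell_{k_j}\}$. By convexity and (8),
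$$\Delta_{\tilde f}(x)\le\frac1T+|\tilde f'(x)|\,\ell_{k_0}\le\frac1T+\gamma(x)^2\,\frac{\ell_{k_0}}{\ell_{k_j}}\le\frac1T+16\,h_t^2\,e^{\Lambda_{t-1}/2}.$$

Under $\tilde f$, the conditional expectation of $e^{\Lambda_t/2}$ given the past is $(1-h_t^2)e^{\Lambda_{t-1}/2}$. By telescoping,
$$\mathbb E\sum_{t=1}^Th_t^2\,e^{\Lambda_{t-1}/2}\le1.$$
The regret under $\tilde f$ is therefore at most $17$.

**Regret under $f$.** Under $f$, the process $\exp\big(\sum_{i\le t}h_i^2-\Lambda_t/2\big)$ is a nonnegative supermartingale that starts at 1. Let $Z\ge0$ be the supremum of its logarithm. Ville's inequality gives $\mathbb P(Z\ge z)\le e^{-z}$, so $\mathbb E\,Z\le1$.

Fix $u\ge0$, and consider the last round $t\le T$ with $\Lambda_{t-1}\le u$. At that round $\sum_{i<t}h_i^2\le u/2+Z$, and $h_t^2\le1$. Therefore
$$\mathbb E\sum_{t=1}^Th_t^2\,\mathbf 1\{\Lambda_{t-1}\le u\}\le\frac u2+2.\tag{10}$$

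By (7) and (8), a round at $y$ costs at most $\ell_{k_0}^2\le16h_t^2$. By (10) with $u=0$, these rounds cost at most $32$ in expectation.

A round at $v_{k_j}$ costs at most
$$2\ell_{k_j+1}^2=2\cdot16^{-1-\nu_j}\,\ell_{k_j}^2\le2\cdot16^{-\nu_j}\,h_t^2.$$
By (10) with $u=u_{j+1}$ and by (9), these rounds cost in expectation at most
$$\sum_{j\ge0}2\cdot16^{-\nu_j}\big(6\cdot2^{\nu_j}+2\big)\le16\sum_{j\ge0}8^{-\nu_j}\le\frac{128}7<19.$$
Rounds at $\theta$ cost nothing. The regret under $f$ is thus at most $51$, which proves the first property. ∎

## Appendix D. Technical Results

Both lemmas are classical. We prove them for completeness.

**Lemma 12** *Suppose that $\Delta_f+\Delta_{\tilde f}\ge w$ on $\mathcal X$, and that at every point the Kullback–Leibler divergence between the two oracle outputs is at most $\kappa$. Then, for every algorithm and every $t$ with $(t-1)\kappa\le1/2$,*
$$\mathbb E_f\,\Delta_f(x_t)+\mathbb E_{\tilde f}\,\Delta_{\tilde f}(x_t)\ge w/2.$$

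**Proof** Let $P$ and $\tilde P$ be the two laws of $x_t$. By the chain rule, their divergence is at most $(t-1)\kappa\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The measure $\min\{P,\tilde P\}$ therefore has mass at least $1/2$. The left-hand side is at least the integral of $\Delta_f+\Delta_{\tilde f}$ against this measure. ∎

**Lemma 13** *Let two laws on $\mathbb R$ have densities $p$ and $q$ with respect to a common measure. Suppose that their variances are at most $\sigma^2$ and that their means differ by $\gamma$. Then the squared Hellinger distance $h^2=1-\int\sqrt{pq}$ satisfies*
$$\gamma^2\le(8\sigma^2+2\gamma^2)\,h^2.$$

**Proof** Let $m$ be the midpoint of the two means. By the Cauchy–Schwarz inequality,
$$\gamma^2=\Big(\int(x-m)(p-q)\Big)^2\le\int(x-m)^2(\sqrt p+\sqrt q)^2\cdot\int(\sqrt p-\sqrt q)^2.$$
The first factor is at most $2\int(x-m)^2(p+q)\le4\sigma^2+\gamma^2$. The second equals $2h^2$. ∎
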